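\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\lmo}{lmo}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Composite Stationarity in Black-Box Norms:\\
$\Theta(\epsilon^{-3})$ Linear Minimizations but Only $\widetilde\Theta(\epsilon^{-2})$ Atoms}
\author{Claude}
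\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the guarantees of MELMO can be improved. MELMO is Najar's smoothing method for $\min_x f(x)+g(Tx)$, with $f$ smooth and $g$ Lipschitz and weakly convex. It certifies $\epsilon$-stationarity after $\cO(\epsilon^{-3})$ calls to the linear minimization oracle (LMO) of a norm ball. We prove that this is optimal among dimension-free bounds when the norm is accessible only through its LMO. Every randomized method whose output lies in the span of the oracle answers, or within a prescribed distance of the starting point, needs $\Omega(\epsilon^{-3})$ calls. This holds even if the objective is known in full, $T=I$, and $g$ is convex. The two bounds also match in the initial gap and in the Lipschitz constant of $g$.

The classical sparsity argument for LMO lower bounds cannot give this result. With an exact LMO, a pruned version of MELMO has the same iteration complexity and stores only $\cO(\epsilon^{-2}\log^3(1/\epsilon))$ atoms. These are nonzero entries for the $\ell_1$ norm and rank-one terms for the nuclear norm. When $f$ and $g$ are both convex, the number of LMO calls can be reduced to this order too. A convex example in the $\ell_1$ norm shows that $\Omega(\epsilon^{-2}\log(1/\epsilon))$ atoms can be necessary.
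\end{abstract}

\section{Introduction}

Many estimation and learning tasks combine a smooth loss with a non-smooth penalty. They lead to the problem
\begin{equation}\tag{P}\label{eq:P}
\min_{x\in\R^n} F(x)=f(x)+g(Tx),
\end{equation}
in which $f$ has a Lipschitz gradient, $g:\R^m\to\R$ is Lipschitz and weakly convex, and $T$ is linear. Sparse regression and total variation denoising are typical instances.

Najar~\cite{najar} recently proposed MELMO for \eqref{eq:P}. The method replaces $g$ by a Moreau envelope and passes the gradient of the resulting function to the linear minimization oracle (LMO) of a norm ball. It then steps along the answer. With suitable parameters it finds an \emph{$\epsilon$-proxy certificate} in $\cO(\epsilon^{-3})$ iterations, for every norm, as variable smoothing does for the Euclidean norm~\cite{bw}. Each answer can be taken to be an extreme point of the ball, or \emph{atom}. This gives sparse updates for the $\ell_1$ norm and rank-one updates for the nuclear norm.

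The guarantee therefore bounds two resources by $\cO(\epsilon^{-3})$: the number of LMO calls, and the number of atoms in the output. There is reason to doubt that either bound is tight. In Euclidean geometry the proximal gradient method needs only $\cO(\epsilon^{-2})$ steps when $T=I$. For general $T$, acceleration gives the exponent $5/2$ when $g$ is a support function~\cite{ljj,pzl}. One could also hope to save LMO calls by reoptimizing over all the atoms found so far.

We show that the two resources behave differently. Our contributions are listed below. Throughout, the problem constants are fixed and the dimension may grow as $\epsilon\to0$.
\begin{itemize}
\item When the norm is known only through its LMO, $\Omega(\epsilon^{-3})$ calls are necessary (Theorem~\ref{thm:lower}). The bound applies to every randomized method whose output lies in the span of the answers or within a prescribed radius. The method may know the objective, so gradients and proximal steps are free. The hard instance has $T=I$, a convex $g$, a specially constructed norm, and polynomial dimension.

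\item The non-convexity of $f$ in that instance is essential. For convex $f$ and $g$, a restarted method needs $\cO(\epsilon^{-2}\log^3(1/\epsilon))$ exact LMO calls, gradients and proximal steps, in every norm (Theorem~\ref{thm:convex}).

\item The bound on the number of atoms can be improved by almost a factor $1/\epsilon$, without convexity. With an exact LMO, a deterministic pruning rule keeps $\cO(\epsilon^{-2}\log^3(1/\epsilon))$ atoms in every iterate and changes the iteration bound of MELMO by a constant factor (Theorem~\ref{thm:prune}).

\item This last bound is optimal up to a factor $\log^2(1/\epsilon)$. For a square-root least squares problem in the $\ell_1$ norm, every certificate has $\Omega(\epsilon^{-2}\log(1/\epsilon))$ nonzero entries (Theorem~\ref{thm:size}).
\end{itemize}

\subsection{Related Work}

\subsubsection{Non-Euclidean Methods}

Norm-ball LMOs underlie recent optimizers for neural networks~\cite{scion}, and they have been combined with Moreau smoothing for constrained non-convex problems~\cite{smw}. The classical lower bounds for LMO methods are due to Jaggi~\cite{jaggi} and Lan~\cite{lan}. They show that every good point is made of many atoms. Upper bounds on the number of atoms needed for a small \emph{objective gap} go back to Maurey~\cite{pisier}; see also~\cite{ssz}. They do not directly control stationarity, because sparsifying a certificate can change the gradient of the envelope by a constant amount.

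More recent lower bounds hide the feasible set from the method. Grimmer and Liu~\cite{gl} and Pokutta~\cite{pok1,pok2} do so for convex minimization over strongly convex or smooth sets. We adopt the model of~\cite{pok2}, with a known objective and arbitrary randomized queries. As in Weibel et al.~\cite{wgkt}, our body contains a small ball that absorbs uninformative queries. These works concern convex objectives. We know of no earlier LMO lower bound beyond the order $\epsilon^{-2}$ for the certificates of \eqref{eq:P}.

\subsubsection{Non-smooth Optimization}

Lower bounds for stationarity usually count first-order queries to an unknown objective. Pan, Zheng and Li~\cite{pzl} prove that the deterministic complexity of game stationarity in nonconvex--concave problems is $\Theta(\epsilon^{-5/2})$; see also~\cite{zxs}. Li and Pan~\cite{lipan} and Kornowski~\cite{korn} obtain tight bounds for subgradient oracles, under other notions of stationarity. None of these results applies when the objective is known.

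Our construction borrows several ideas from this literature. The outer chain is a variant of that of Carmon et al.~\cite{cdhs}. Making each of its links expensive follows~\cite{ltzj}, and links of length about $\epsilon^{-2}$ appear in~\cite{lipan,korn}. One step of our proof shows that a multiplier lies inside its dual ball, and a similar step occurs in~\cite{pzl}. The treatment of randomized methods follows the pattern of~\cite{ws}.

Our pruning rule adapts merge-and-reduce~\cite{mp,cm} to a descent method. The convex algorithm uses recursive regularization~\cite{az}, with norms in place of squared Euclidean norms. A similar gap between $\log$ and $\log^3$ appears in~\cite{foster} for stochastic gradients.

\section{Notation \& Preliminaries}

\subsection{Function Classes}

We write $\|\cdot\|$ for the norm that defines the geometry, $\cD$ for its unit ball, $\|\cdot\|_*$ for its dual, and $\|\cdot\|_2$ for the Euclidean norm. A function is $L$-smooth for $\|\cdot\|$ if $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ for all $x,y$. All methods start at the origin.

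\begin{assumption}\label{ass}
The function $f$ is $L$-smooth for $\|\cdot\|$. The function $g$ is $G$-Lipschitz for $\|\cdot\|_2$, and $g+\frac\rho2\|\cdot\|_2^2$ is convex. Moreover, $\|Tx\|_2\le\|x\|$ for all $x$, and $F(0)-\inf F\le\Delta$. Here $L,G,\Delta>0$ and $\rho\ge0$.
\end{assumption}

The condition on $T$ is a normalization, since a scalar factor can be moved from $T$ into $g$.

\subsection{The Moreau Envelope}

Let $g^\beta(y)=\min_u\{g(u)+\|u-y\|_2^2/(2\beta)\}$, with minimizer $\prox_{\beta g}(y)$, and let $F_\beta=f+g^\beta\circ T$. We read $1/\rho$ as $+\infty$ when $\rho=0$. For $0<\beta\le1/(2\rho)$, the envelope has a $1/\beta$-Lipschitz gradient, and
\[
\nabla g^\beta(y)=\beta^{-1}\big(y-\prox_{\beta g}(y)\big)\in\partial g\big(\prox_{\beta g}(y)\big);
\]
see \cite[Section 3]{bw}. Hence $g^\beta$ is $G$-Lipschitz, $\|y-\prox_{\beta g}(y)\|_2\le\beta G$, and $F_\beta$ is smooth for $\|\cdot\|$ with constant
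\[
L_\beta=L+1/\beta .
\]
The Lipschitz property of $g$ also gives $g-\beta G^2/2\le g^\beta\le g$.

\subsection{Linear Minimization Oracle and Atoms}

An \emph{atom} is an extreme point of $\cD$. For $q\ne0$, the oracle returns an atom $\lmo(q)$ that minimizes $\langle q,\cdot\rangle$ over $\cD$. The answer also provides $\|q\|_*=-\langle q,\lmo(q)\rangle$. Ties are broken by an arbitrary fixed rule that depends only on $q$ and on the minimizing face. One such rule takes the lexicographically smallest point of the face.

\begin{definition}[Size]
The \emph{size} of $x$ is the least number of atoms whose span contains $x$.
\end{definition}

The size is the number of nonzero entries for the $\ell_1$ norm, and the rank for the nuclear norm.

\begin{definition}[LMO method]
An \emph{LMO method} is given $f$, $g$, $T$ and all constants, but not the norm. It queries the oracle at adaptively chosen nonzero vectors and then outputs a point $x$. It may use unlimited computation and may depend measurably on a random seed. The output is \emph{$R$-admissible} if $x$ lies in the span of the answers or if $\|x\|\le R$.
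\end{definition}

\begin{remark}
A lower bound needs some condition on the output, since a method that knows the objective could otherwise output a stationary point without a query. Admissibility plays the role that feasibility plays for Frank--Wolfe methods. The first alternative covers arbitrary step sizes, momentum, restarts, and exact reoptimization over the atoms found so far. The second allows any other operation, provided that the output stays within a radius fixed in advance. That radius may be arbitrarily large.
\end{remark}

\subsection{Stationarity Measures}

\begin{definition}[Certificates and critical points]
A point $x$ is an \emph{$(\epsilon,\eta)$-proxy certificate} if, for some $0<\beta\le1/(2\rho)$,
\[
\|\nabla F_\beta(x)\|_*\le\epsilon\qquad\text{and}\qquad\|Tx-\prox_{\beta g}(Tx)\|_2\le\eta .
\]
It is \emph{$(\epsilon,\eta)$-critical} if there are $y\in\R^m$ and $v\in\partial g(y)$ such that
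\[
\|\nabla f(x)+T^*v\|_*\le\epsilon\qquad\text{and}\qquad\|Tx-y\|_2\le\eta .
\]
\end{definition}

For $\eta=\epsilon$, the first notion is the $\epsilon$-proxy certificate of~\cite{najar}. Every proxy certificate is critical. Our upper bounds produce certificates, and our lower bounds hold for the weaker notion.

In all upper bounds we take
\begin{equation}\label{eq:regime}
0<\eta\le\min\Big\{\frac\Delta G,\frac G{2\rho}\Big\},\qquad\beta=\frac\eta G,\qquad\text{so that}\quad L_\beta=L+\frac G\eta .
\end{equation}
The proximal gap is then at most $\eta$ at every point, and $F_\beta(0)-\inf F_\beta\le2\Delta$.

\section{LMO Complexity}

We first record the guarantee of~\cite{najar} for constant schedules, with explicit constants.

\begin{proposition}[MELMO]\label{prop:melmo}
Under Assumption~\ref{ass} and \eqref{eq:regime}, iterate $x\leftarrow x+\gamma\lmo(\nabla F_\beta(x))$ with $\gamma=\epsilon/L_\beta$ until $\|\nabla F_\beta(x)\|_*\le\epsilon$. This takes at most $1+4\Delta L_\beta/\epsilon^2$ calls. The output is an $(\epsilon,\eta)$-proxy certificate in the span of the answers, and its norm is at most $4\Delta/\epsilon$.
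\end{proposition}

\begin{proof}
By the descent lemma, every step lowers $F_\beta$ by at least $\gamma\epsilon/2$. The number $k$ of steps thus satisfies $k\gamma\le4\Delta/\epsilon$.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{theorem}[Lower bound on LMO calls]\label{thm:lower}
Let $L,G,\Delta,R,\epsilon,\eta>0$ satisfy
\[
\epsilon\le\frac G{100}\qquad\text{and}\qquad\frac{5000\,\epsilon^2}{LG}\le\eta\le\frac\Delta{400\,G}.
\]
There are functions $f,g$ on $\R^n$ and a finite family of norms on $\R^n$ with the following properties. The dimension $n$ is bounded by a polynomial in $G/\epsilon$, $\Delta/(G\eta)$ and $R/\eta$.
\begin{enumerate}
\item The function $f$ is $L$-smooth for $\|\cdot\|_2$, and $g$ is a multiple of the Euclidean norm of a block of variables. Every norm in the family satisfies $\|\cdot\|_2\le\|\cdot\|$, and Assumption~\ref{ass} holds with $T=I$ and $\rho=0$.
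\item For every randomized LMO method that makes at most
\[
2^{-24}\,\frac{\Delta G}{\eta\,\epsilon^2}
\]
calls, there is a norm in the family for which, with probability at least $0.99$, the output is not an $R$-admissible $(\epsilon,\eta)$-critical point.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. When also $\eta\le G/L$, the bound agrees with Proposition~\ref{prop:melmo} up to an absolute constant. Taking $\eta=\epsilon$ gives the following.

\begin{corollary}[Optimality of MELMO]
Fix $L,G,\Delta,\rho$, and let $\epsilon$ be sufficiently small. For every $R$, the worst-case number of calls that a randomized LMO method needs to find an $R$-admissible $\epsilon$-proxy certificate with probability $1/2$ is $\Theta(\Delta G\epsilon^{-3})$. The worst case is over all dimensions, norms and problems satisfying Assumption~\ref{ass}.
\end{corollary}

\begin{remark}
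In the hard instance, $\|T\|_{\rm op}$ and the norm-equivalence constants in the certificate bounds of~\cite{najar} can all be taken equal to $1$. The lower bound also covers the composite stationarity proxy used there for surjective $T$. Indeed, on this instance, $\|x-\tilde x\|_2\le\eta$ and $\dist_2(-\nabla f(\tilde x),\partial g(\tilde x))\le\epsilon$ imply that $x$ is $(\epsilon+L\eta,\eta)$-critical.
\end{remark}

The instance is a chain of about $\Delta/(G\eta)$ links. Each link has one useful direction and about $G^2/\epsilon^2$ decoys. A decoy initially lowers $f$ as fast as the useful direction does, but it is penalized by $g$ and does not open the next link. The oracle discloses these directions one at a time, and the useful one comes last.

The main difficulty is that the subgradients of $g$ are bounded by $G$. A method could spread its subgradient over the decoys of many old links, so that the penalty no longer acts on the current one. We prevent this by joining the links in an $\ell_2$-sum and making $f$ monotone along the chain. A spread-out subgradient is then visible in the dual norm, and $\nabla f$ cannot cancel it.

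\subsection{Convex Problems}

When $g=0$, the argument of Proposition~\ref{prop:melmo} needs only $\cO(\epsilon^{-2})$ calls. The same exponent is attainable for non-smooth problems if they are convex.

\begin{theorem}[Convex case]\label{thm:convex}
Let Assumption~\ref{ass} and \eqref{eq:regime} hold, with $f$ and $g$ convex, and put $S=\lceil\log_2(2+16\Delta L_\beta/\epsilon^2)\rceil$. A deterministic method finds an $(\epsilon,\eta)$-proxy certificate in the span of the answers within
\[
S+\frac{512\,S^2L\Delta+256\,S^3G^2}{\epsilon^2}
\]
iterations. Each iteration uses one gradient of a smoothed objective and at most one LMO call.
\end{theorem}

The method and the proof are in Appendix~\ref{app:convex}.

\section{Pruned MELMO}

We now turn to the size of the output. For MELMO itself, it can be as large as the number of steps.

\begin{example}\label{ex:dense}
Take the $\ell_1$ norm in sufficiently high dimension, $T=I$, and
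\[
f(x)=\Delta\Big(1-\frac\epsilon\Delta\sum_jx_j\Big)^2,\qquad g(x)=G\|x\|_2,
\]
where $2\epsilon^2\le L\Delta$. Run the method of Proposition~\ref{prop:melmo}. While $\sum_jx_j<\Delta/(2\epsilon)$, all partial derivatives of $f$ are equal and less than $-\epsilon$. The envelope adds $0$ at an unused coordinate, and a number in $(0,\epsilon]$ at a coordinate equal to $\gamma$. Every step therefore selects an unused coordinate. The iterates reach size at least $\Delta L_\beta/(2\epsilon^2)$, which is of order $\epsilon^{-3}$ for $\eta=\epsilon$.
\end{example}

Algorithm~\ref{alg} avoids this growth. It stores the iterate as lists of atoms $\mathcal A_0,\dots,\mathcal A_\Lambda$, with repetitions allowed, such that
\[
x=\sum_{l=0}^\Lambda2^l\gamma\sum_{d\in\mathcal A_l}d .
\]
When a list fills up, half of its atoms are discarded and the others move to the next list.

\begin{algorithm}[ht]
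\caption{Pruned MELMO}\label{alg}
\begin{algorithmic}
\Require $\beta$ as in \eqref{eq:regime}, $\gamma=\epsilon/(4L_\beta)$, $\Lambda=\lfloor\log_2(L_\beta/L)\rfloor$, $B=\lceil(8\Lambda G/\epsilon)^2\rceil$
\State $x\gets0$, and all lists are empty
\While{$\|\nabla F_\beta(x)\|_*>\epsilon$}
  \State $d\gets\lmo(\nabla F_\beta(x))$; \ $x\gets x+\gamma d$; \ append $d$ to $\mathcal A_0$
  \For{$l=0,\dots,\Lambda-1$}
    \If{$|\mathcal A_l|=2B$}
      \State $w\gets2^l\gamma$; \ $r\gets2w\sqrt B$; \ $x^0\gets x$
      \State define $W(y)=f(y)+\frac G{2r}\|T(y-x^0)\|_2^2$
      \State split $\mathcal A_l$ into $B$ pairs, and empty the list
      \For{each pair $\{d,d'\}$}
        \State label the pair so that $W(x+w(d-d'))\le W(x-w(d-d'))$
        \State $x\gets x+w(d-d')$; \ append $d$ to $\mathcal A_{l+1}$
      \EndFor
    \EndIf
  \EndFor
\EndWhile
\State \Return $x$
\end{algorithmic}
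\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}[Small certificates]\label{thm:prune}
Under Assumption~\ref{ass} and \eqref{eq:regime}, Algorithm~\ref{alg} returns an $(\epsilon,\eta)$-proxy certificate after at most $1+16\Delta L_\beta/\epsilon^2$ LMO calls. Pruning costs at most two evaluations of $W$ per iteration on average. Every iterate has size at most
\[
\frac{32L\Delta}{\epsilon^2}+\frac{128\,\Lambda^3G^2}{\epsilon^2}+2\Lambda,
\qquad\Lambda=\Big\lfloor\log_2\Big(1+\frac G{L\eta}\Big)\Big\rfloor .
\]
\end{theorem}

The proof is in Appendix~\ref{app:prune}. In particular, every instance has an $\epsilon$-proxy certificate of size $\cO(\epsilon^{-2}\log^3(1/\epsilon))$. No argument that only counts the atoms in a certificate can therefore prove Theorem~\ref{thm:lower}.

\subsection{Limits of Pruning}

The term $L\Delta/\epsilon^2$ is necessary. Take $n\times n$ matrices with the nuclear norm, where $n=\lfloor L\Delta/(2\epsilon^2)\rfloor$, and let $g=0$ and $f(X)=\frac L2\|X-(2\epsilon/L)I\|_F^2$. At every singular $X$, the gradient has spectral norm at least $2\epsilon$. Hence every critical point has rank $n$.

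The next result shows that the non-smooth term costs at least one logarithm.

\begin{theorem}[Lower bound on size]\label{thm:size}
Let $0<\epsilon\le G/3$ and $0<\eta\le\Delta/(27G)$. There is an instance satisfying Assumption~\ref{ass}, with the $\ell_1$ norm on $n\le\Delta G/(27\eta\epsilon^2)$ variables, $f=0$ and $g(y)=G\|y-b\|_2$, in which every $(\epsilon,\eta)$-critical point has more than
\[
\frac12\Big\lfloor\frac{G^2}{9\epsilon^2}\Big\rfloor\Big\lfloor\log_9\frac\Delta{3G\eta}\Big\rfloor
\]
nonzero entries.
\end{theorem}

The proof is in Appendix~\ref{app:size}. A method whose output lies in the span of the answers needs at least this many calls. Among such methods, Theorem~\ref{thm:convex} with $\eta=\epsilon$ is thus also optimal up to a factor $\cO(\log^2(1/\epsilon))$.

\section{Discussion}

For black-box norms and admissible outputs, MELMO uses the optimal number of LMO calls up to a constant. The exponent $3$ requires non-convexity and non-smoothness together, since removing either one lowers it to $2$. The number of atoms in a certificate has exponent $2$ even when both are present.

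Theorem~\ref{thm:lower} relies on a hidden norm in high dimension. It does not rule out faster methods that exploit a particular known norm, such as the spectral norm. We also leave open the exact power of the logarithm in the size of a certificate, which lies between $1$ and $3$.

\appendix
\section{Proofs}

\subsection{Preliminaries: the Hard Instance}

We build an unscaled instance from integers $M,N\ge1$ and a radius $R_0>0$. Put $Q=M(N+1)$ and
\[
c=\frac1{100},\quad\kappa=\frac c{50\sqrt N},\quad\nu=\frac\kappa{Q+R_0},\quad\lambda=\frac1{2Q},\quad\theta=\frac{\lambda\nu}{4\sqrt M},\quad d=\Big\lceil100\Big(\frac{2Q^2}{\theta^2}+4\Big)\Big\rceil .
\]

\paragraph{The objective.}
Let $E$ be the Euclidean space with blocks $a_i,b_i,z_{ik}\in\R^d$, for $i\in[M]$ and $k\in[N]$. We write $z$ for the collection of all $z_{ik}$, and $a[j]$ for the $j$th entry of a block $a$. Let
\[
H=\{(y_1,\dots,y_Q)\in E^Q:\ y_1+\dots+y_Q=0\}.
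\]
We work in $E\times H$, identified isometrically with $\R^n$, where $n=QM(N+2)d$. Points are written $x=(x_E,x_H)$, and $x_{H,r}\in E$ is the $r$th component of $x_H$.

Let $\Phi(t)=2+\arctan t$, which takes values in $(0,4)$, and let $a_0=e_1\in\R^d$ be a constant. Define
\[
\psi(a,b)=\frac{\sum_j\max\{a[j],0\}^2\,\Phi(b[j])}{1+\|a\|_2^2},
\qquad
f_0(x_E)=\sum_{i=1}^M\Big(\frac12\|\min\{a_i,0\}\|_2^2-\psi(a_{i-1},b_i)\Big),
\]
where the minimum is taken entrywise. The objective is given by $T=I$ and
\[
f(x)=f_0(x_E)+\tfrac12\|x_H\|_2^2,\qquad g(x)=\sqrt N\,\|z\|_2 .
\]

\begin{lemma}\label{lem:smooth}
The functions $f_0$ and $f$ are $35$-smooth for $\|\cdot\|_2$, and $F(0)-\inf F\le4M$.
\end{lemma}

\begin{proof}
Write $\psi(a,b)=\zeta(\sigma(a),b)$, where $\sigma(a)=a/\sqrt{1+\|a\|_2^2}$ and $\zeta(s,b)=\sum_j\max\{s[j],0\}^2\Phi(b[j])$. The summands of $\zeta$ involve disjoint pairs of variables. For $\|s\|_2\le1$, their second derivatives are bounded almost everywhere by $8$ (twice in $s$), $2$ (mixed) and $1$ (twice in $b$). So $\nabla\zeta$ is $10$-Lipschitz on this set, and $\|\nabla_s\zeta\|_2\le8$. Direct differentiation gives
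\[
\|D\sigma(a)\|_{\rm op}\le1,\qquad\|D^2\sigma(a)\|_{\rm op}\le\frac{6\|a\|_2}{(1+\|a\|_2^2)^{3/2}}\le3 .
\]
Thus $\nabla\psi$ is Lipschitz with constant $10+8\cdot3=34$. The pairs $(a_{i-1},b_i)$ are disjoint, and the remaining terms of $f$ form a $1$-smooth function. Finally, $0\le\psi\le4$ gives $F(0)\le0$ and $F\ge-4M$.
\end{proof}

\paragraph{The norms.}
There is one norm for each $J=(J_1,\dots,J_Q)\in[d]^Q$. Give the pair $(i,k)\in[M]\times[N+1]$ the number $(i-1)(N+1)+k$, and let $j_{ik}$ be the entry of $J$ with that number. Put $j_i=j_{i,N+1}$ and $j_0=1$. Let $\mathbf a_i$, $\mathbf b_i$ and $\mathbf z_{ik}$ be the coordinate vectors of $E$ at the entries $a_i[j_i]$, $b_i[j_{i-1}]$ and $z_{ik}[j_{ik}]$, respectively. The directions of link $i$ are
\[
t_{ik}=\mathbf b_i+\mathbf z_{ik}\quad(k\le N),\qquad t_{i,N+1}=\mathbf b_i+\mathbf a_i .
\]
The first $N$ of them are the decoys. All have Euclidean length $\sqrt2$, and directions from different links are orthogonal. Let $V\subset E$ be the span of all the $t_{ik}$.

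For $r\in[Q]$, let $\omega_r=\frac12(1-\lambda)^r\in[\frac14,\frac12]$. Let $\cC_r$ be the set of all points
\[
\Big(\omega_r\sum_{i=1}^M\alpha_it_{ik_i},\ 0\Big),\qquad\|\alpha\|_2\le1,\quad k_1,\dots,k_M\in[N+1],
\]
such that $\alpha_i=0$ whenever the number of $(i,k_i)$ exceeds $r$. This set depends only on $J_1,\dots,J_r$. Its support function at $q$ is $\omega_rh_r(q_E)$, where
\[
h_r(q_E)=\Big(\sum_{i=1}^M\ \max_{k:\ (i,k)\text{ has number}\le r}\langle q_E,t_{ik}\rangle^2\Big)^{1/2}
\]
and an empty maximum is $0$. Each $h_r$ is a seminorm, and $h_r\le h_Q\le\sqrt2\,\|\cdot\|_2$.

For $y\in E$, let $\tau_r(y)\in H$ have $r$th component $y-y/Q$ and all other components $-y/Q$. It is the orthogonal projection onto $H$ of the vector with $y$ in position $r$ and zeros elsewhere. Define
\[
\cM_r=\big\{\tfrac12(\nu y,\tau_r(y)):\ y\in E,\ \|y\|_2\le1\big\},
\qquad
\cD_s=\conv\Big(\bigcup_{r\le Q}\cM_r\cup\bigcup_{r\le s}\cC_r\Big).
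\]
The sets $\cM_r$ do not depend on $J$. We take $\cD=\cD_Q$. This set is compact, convex, symmetric, and contained in the Euclidean unit ball. Its support function is
\begin{equation}\label{eq:dual}
\|q\|_*=\max_{r\in[Q]}\ \max\big\{\tfrac12\|\nu q_E+q_{H,r}\|_2,\ \omega_rh_r(q_E)\big\}.
\end{equation}
The vectors $\nu q_E+q_{H,r}$ have average $\nu q_E$. Therefore
\begin{equation}\label{eq:three}
\nu\|q_E\|_2\le2\|q\|_*,\qquad\|q_{H,r}\|_2\le4\|q\|_*,\qquad h_Q(q_E)\le4\|q\|_* .
\end{equation}
In particular, \eqref{eq:dual} is positive for $q\ne0$. Hence $\cD$ is the unit ball of a norm with $\|\cdot\|_2\le\|\cdot\|$.

In the next two lemmas, ``critical'' means $(c,c/\sqrt N)$-critical.

\begin{lemma}[Admissible outputs are close to $V$]\label{lem:close}
If a method makes fewer than $Q$ calls, and its output $x$ is $R_0$-admissible and critical, then $\dist_2(x_E,V)\le\kappa$.
\end{lemma}

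\begin{proof}
The $E$-component of every point of $\cD$ is within $\nu/2$ of $V$. If $\|x\|\le R_0$, this gives $\dist_2(x_E,V)\le\nu R_0/2\le\kappa$.

Suppose instead that $x$ is in the span of the answers. Each answer is an extreme point of $\cD$, so it belongs to one of the sets $\cC_r$ or $\cM_r$. There are fewer than $Q$ answers. Hence, for some index $r_0$,
\[
x=(\bar x,0)+\sum_{r\ne r_0}(\nu y_r,\tau_r(y_r)),\qquad\bar x\in V,\quad y_r\in E .
\]
Then $x_{H,r_0}=-Q^{-1}\sum_{r\ne r_0}y_r$, and so $x_E-\bar x=-\nu Q\,x_{H,r_0}$. The residual $q=\nabla f(x)+v$ that witnesses criticality has $q_H=x_H$. By \eqref{eq:three}, $\|x_{H,r_0}\|_2\le4c\le1$. Thus $\|x_E-\bar x\|_2\le\nu Q\le\kappa$.
\end{proof}

\begin{lemma}[Critical points locate the last index]\label{lem:last}
If $x$ is critical and $\dist_2(x_E,V)\le\kappa$, then its block $a_M$ satisfies $|a_M[J_Q]|>\frac12\|a_M\|_2$.
\end{lemma}

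\begin{proof}
Let $\tilde x$ and $v\in\partial g(\tilde x)$ witness criticality. The vector $v$ is supported on the block $z$, and we regard it as an element of $E$. Choose $\bar x\in V$ with $\|x_E-\bar x\|_2\le\kappa$, and write
\[
\bar x=\sum_i\Big(u_i\mathbf a_i+p_i\mathbf b_i+\sum_{k\le N}w_{ik}\mathbf z_{ik}\Big),\qquad p_i=u_i+\sum_{k\le N}w_{ik}.
\]
Put $u_0=1$ and $\bar q=\nabla f_0(\bar x)+v$. By \eqref{eq:three} and Lemma~\ref{lem:smooth},
\begin{equation}\label{eq:h}
h_Q(\bar q)\le4c+35\sqrt2\,\kappa\le5c .
\end{equation}

\emph{Step 1: the gradient of $f_0$ is small along the chain.}
The function $\chi(u)=\max\{u,0\}^2/(1+u^2)$ is nonnegative and nondecreasing. Since $\psi(ue_j,pe_j)=\chi(u)\Phi(p)$, we have
\begin{align*}
P_i&:=\langle\nabla f_0(\bar x),\mathbf b_i\rangle=-\chi(u_{i-1})\Phi'(p_i)\le0,\\
U_i&:=\langle\nabla f_0(\bar x),\mathbf a_i\rangle=\min\{u_i,0\}-\chi'(u_i)\Phi(p_{i+1})\le0,
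\end{align*}
where the last term is absent for $i=M$. Now $\langle\bar q,t_{i,N+1}\rangle=P_i+U_i$, and the two terms have the same sign. So \eqref{eq:h} gives
\begin{equation}\label{eq:PU}
\|P\|_2\le5c\qquad\text{and}\qquad\|U\|_2\le5c .
\end{equation}

\emph{Step 2: the decoys carry little weight.}
For $k\le N$, we have $\langle\bar q,t_{ik}\rangle=P_i+\langle v,\mathbf z_{ik}\rangle$. By \eqref{eq:h} and \eqref{eq:PU}, $\sum_i\langle v,\mathbf z_{ik}\rangle^2\le(10c)^2$ for each such $k$. Let $\Pi$ be the orthogonal projection onto the span of all the $\mathbf z_{ik}$. Summing over $k$ gives $\|\Pi v\|_2\le\sqrt N/10$.

Let $\tilde z$ and $\bar z$ be the $z$-blocks of $\tilde x$ and $\bar x$. Either $\tilde z=0$ or $v=\sqrt N\,\tilde z/\|\tilde z\|_2$. In both cases, $\|\Pi\tilde z\|_2\le\|\tilde z\|_2/10$. Moreover, $\Pi\bar z=\bar z$ and $\|\tilde z-\bar z\|_2\le c/\sqrt N+\kappa\le2c/\sqrt N$. Therefore
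\[
\|\bar z\|_2\le\|\Pi\tilde z\|_2+\frac{2c}{\sqrt N}\le\frac1{10}\Big(\|\bar z\|_2+\frac{2c}{\sqrt N}\Big)+\frac{2c}{\sqrt N}.
\]
It follows that $\|\bar z\|_2\le3c/\sqrt N$. By Cauchy--Schwarz, $|p_i-u_i|\le\sqrt N\,\|\bar z\|_2\le3c$ for every $i$.

\emph{Step 3: every link has been crossed.}
We show by induction that $u_i\ge1$ for all $i$. Suppose that $u_{i-1}\ge1$ and $u_i<1$. If $u_i\le-1$, then $U_i\le-1$. Otherwise $|p_i|\le2$, so $\Phi'(p_i)\ge\frac15$; as $\chi(u_{i-1})\ge\frac12$, we get $P_i\le-\frac1{10}$. Both cases contradict \eqref{eq:PU}, because $5c=\frac1{20}$.

Hence $u_M\ge1$. Since $j_M=J_Q$, we have $\|a_M-u_Me_{J_Q}\|_2\le\kappa$. Consequently,
\[
a_M[J_Q]\ge u_M-\kappa>\tfrac12(u_M+\kappa)\ge\tfrac12\|a_M\|_2 .\qedhere
\]
\end{proof}

Apart from $\mathbf b_1$, which is fixed, each of the vectors $\mathbf a_i,\mathbf b_i,\mathbf z_{ik}$ is determined by a single entry $J_r$. We call it \emph{$s$-hidden} if $r\ge s$. There are at most $2Q$ such vectors.

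\begin{lemma}[One new index per call]\label{lem:one}
Let $s\in[Q]$ and $q\ne0$. Suppose that $|\langle q_E,\mathbf e\rangle|\le\theta\|q_E\|_2$ for every $s$-hidden vector $\mathbf e$. Then $\langle q,\cdot\rangle$ has the same minimizers over $\cD$ and over $\cD_s$.
\end{lemma}

\begin{proof}
Let $(i,k)$ be the pair with number $s$. We compare $h_Q(q_E)$ and $h_s(q_E)$ link by link.
\begin{itemize}
\item Links before $i$ contribute equally to both.
\item For $k'>k$, the vector $t_{ik'}-t_{ik}$ is a difference of two $s$-hidden vectors. Hence $|\langle q_E,t_{ik'}\rangle|\le|\langle q_E,t_{ik}\rangle|+2\theta\|q_E\|_2$.
\item Each direction $t$ of a later link is a sum of two $s$-hidden vectors. Hence $|\langle q_E,t\rangle|\le2\theta\|q_E\|_2$.
\end{itemize}
By the triangle inequality in $\R^M$, $h_Q(q_E)\le h_s(q_E)+2\sqrt M\,\theta\|q_E\|_2$. For $r>s$, we have $\omega_r\le(1-\lambda)\omega_s\le\frac12$. Using \eqref{eq:dual} and \eqref{eq:three},
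\[
\omega_rh_r(q_E)\le(1-\lambda)\omega_sh_s(q_E)+\sqrt M\,\theta\|q_E\|_2\le(1-\lambda)\|q\|_*+\frac\lambda2\|q\|_*<\|q\|_* .
\]
So no point of $\cC_r$ with $r>s$ attains the minimum value $-\|q\|_*$. The minimizing face of $\cD$ is the convex hull of the generating points that attain this value, and all of them lie in $\cD_s\subset\cD$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
\emph{Step 1: the unscaled instance.}
Fix a deterministic method that makes fewer than $Q$ calls, and draw $J$ uniformly from $[d]^Q$. Consider a simulated run in which the $s$th query is answered by the LMO of $\cD_s$. In this run, the $s$th query $q^s$ depends only on $J_1,\dots,J_{s-1}$. The output depends only on $J_1,\dots,J_{Q-1}$.

Given $J_1,\dots,J_{s-1}$, each $s$-hidden vector is uniform over $d$ coordinate vectors. At most $\theta^{-2}$ coordinates of $q^s_E$ exceed $\theta\|q^s_E\|_2$ in absolute value. By a union bound, the probability that some $q^s$ violates the hypothesis of Lemma~\ref{lem:one} is at most $2Q^2/(d\theta^2)$. In the same way, the output satisfies $|a_M[J_Q]|>\frac12\|a_M\|_2$ with probability at most $4/d$.

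By the choice of $d$, with probability at least $0.99$ neither event occurs. In that case, Lemma~\ref{lem:one} and induction on $s$ show that the simulated run is the true run. Here we use that ties are broken according to the query and the face alone. Lemmas~\ref{lem:close} and~\ref{lem:last} then show that the output is not both $R_0$-admissible and $(c,c/\sqrt N)$-critical.

For a randomized method, apply this to each value of the seed and average. There is then a fixed $J$ for which the same conclusion holds with probability at least $0.99$ over the seed.

\emph{Step 2: scaling.}
Put
\[
\mu=100\epsilon,\qquad N=\Big\lfloor\frac{G^2}{\mu^2}\Big\rfloor,\qquad M=\Big\lfloor\frac\Delta{400G\eta}\Big\rfloor,\qquad\ell=100\eta\sqrt N,\qquad R_0=\frac R\ell .
\]
The hypotheses give $M,N\ge1$, so each floor loses at most a factor $2$. Keep the same norms, and replace $f$ and $g$ by $\mu\ell f(\cdot/\ell)$ and $\mu\ell g(\cdot/\ell)=\mu g$.

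The new $g$ has Lipschitz constant $\mu\sqrt N\le G$. The initial gap is at most $4M\mu\ell\le400MG\eta\le\Delta$. The Euclidean smoothness constant of the new $f$ is at most
\[
\frac{35\mu}\ell=\frac{35\epsilon}{\eta\sqrt N}\le\frac{3500\sqrt2\,\epsilon^2}{G\eta}\le L .
\]
Since $\|\cdot\|_*\le\|\cdot\|_2\le\|\cdot\|$, Assumption~\ref{ass} holds.

A point $x$ is $R$-admissible and $(\epsilon,\eta)$-critical for the scaled problem exactly when $x/\ell$ is $R_0$-admissible and $(c,c/\sqrt N)$-critical for the unscaled one. Step 1 covers up to
\[
Q-1\ge MN\ge\frac\Delta{800G\eta}\cdot\frac{G^2}{2\cdot10^4\epsilon^2}\ge2^{-24}\frac{\Delta G}{\eta\epsilon^2}
\]
calls. Finally, $n$ is bounded by a polynomial in $M$, $N$ and $R_0\le R/\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

We use the standard Frank--Wolfe bound \cite[Theorem 1]{jaggi}: for a convex objective with curvature constant $C$ on a compact convex set, the objective gap after $t\ge1$ steps is at most $2C/(t+2)$.

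\begin{proof}
Put $\sigma=\epsilon/(2S)$ and $\Delta_j=2^{1-j}\Delta$. We construct points $x_0,\dots,x_S$ such that
\begin{equation}\label{eq:good}
F_\beta(y)\ge F_\beta(x_j)-j\sigma\|y-x_j\|-\Delta_j\qquad\text{for all }y .
\end{equation}
This holds for $x_0=0$. Given $x_j$ with $j<S$, define
\[
\Psi(y)=F_\beta(y)+(j+1)\sigma\|y-x_j\|,\qquad r=\frac{\Delta_j}\sigma,\qquad b=\frac{\Delta_j}{2G^2}.
\]
By \eqref{eq:good}, $\Psi(y)>\Psi(x_j)$ whenever $\|y-x_j\|>r$. So $\Psi$ attains its minimum within distance $r$ of $x_j$.

Run Frank--Wolfe from $(0,0)$ on the convex problem
\[
\min\big\{F_{\beta+b}(x_j+h)+(j+1)\sigma s:\ \|h\|\le s\le r\big\}.
\]
A linear function with $h$-gradient $q$ is minimized over this set at $(0,0)$ or at $(r\lmo(q),r)$, so each step needs at most one LMO call. The curvature constant is at most $4r^2(L+1/b)$. After
\[
t_j=\big\lceil32(L\Delta_j+2G^2)/\sigma^2\big\rceil
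\]
steps, the gap is thus at most $\Delta_j/4$. Let $(h,s)$ be the result, and set $x_{j+1}=x_j+h$.

Since $g^{\beta+b}=(g^\beta)^b$ and $g^\beta$ is $G$-Lipschitz, we have $0\le F_\beta-F_{\beta+b}\le bG^2/2=\Delta_j/4$. Hence $\Psi(x_{j+1})\le\min\Psi+\Delta_{j+1}$. Together with $\|y-x_j\|-\|x_{j+1}-x_j\|\le\|y-x_{j+1}\|$, this proves \eqref{eq:good} for $j+1$.

If $\nabla F_\beta(x_S)\ne0$, apply \eqref{eq:good} with $j=S$ and $y=x_S+\gamma\lmo(\nabla F_\beta(x_S))$, where $\gamma=\epsilon/(2L_\beta)$. The choice of $S$ gives $\Delta_S\le\epsilon^2/(8L_\beta)$. By the descent lemma,
\[
\|\nabla F_\beta(x_S)\|_*\le S\sigma+\frac{L_\beta\gamma}2+\frac{\Delta_S}\gamma\le\frac\epsilon2+\frac\epsilon4+\frac\epsilon4=\epsilon .
\]
The iteration bound follows by summing the $t_j$ and using $\sum_j\Delta_j\le4\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prune}}\label{app:prune}

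\begin{proof}
\emph{Step 1: the cost of halving one list.}
Processing a pair doubles the weight of $d$ and removes $d'$, so the lists continue to represent $x$. The function $W$ is $(L+G/r)$-smooth for $\|\cdot\|$, and $\|w(d-d')\|\le2w$. Average the descent lemma over the two points $x\pm w(d-d')$. The linear terms cancel, so the better point raises $W$ by at most $2w^2(L+G/r)$. After all $B$ pairs, using $4Bw^2=r^2$, the new point $x^1$ satisfies
\[
f(x^1)-f(x^0)+\frac G{2r}\|T(x^1-x^0)\|_2^2\le\frac{Lr^2}2+\frac{Gr}2 .
\]
Moreover,
\[
g^\beta(Tx^1)-g^\beta(Tx^0)\le G\|T(x^1-x^0)\|_2\le\frac G{2r}\|T(x^1-x^0)\|_2^2+\frac{Gr}2 .
\]
Combining the two displays gives
\begin{equation}\label{eq:halve}
F_\beta(x^1)-F_\beta(x^0)\le\frac{Lr^2}2+Gr=2Bw\Big(Lw+\frac G{\sqrt B}\Big).
\end{equation}

\emph{Step 2: the total cost.}
Let $w_l=2^l\gamma$, so that $\epsilon/(8L)<w_\Lambda\le\epsilon/(4L)$. During the first $k$ iterations, at most $k/2^l$ atoms enter $\mathcal A_l$. For $l<\Lambda$, this list is therefore halved at most $k\gamma/(2Bw_l)$ times. By \eqref{eq:halve}, pruning raises $F_\beta$ in total by at most
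\[
k\gamma\sum_{l<\Lambda}\Big(Lw_l+\frac G{\sqrt B}\Big)\le k\gamma\Big(\frac\epsilon4+\frac\epsilon8\Big).
\]
If $\Lambda=0$, the sum is empty and no pruning occurs. Each LMO step lowers $F_\beta$ by at least $\gamma\epsilon-L_\beta\gamma^2/2=\frac78\gamma\epsilon$. The net decrease after $k$ iterations is at least $k\gamma\epsilon/2$, and it cannot exceed $2\Delta$. Hence $k\gamma\le4\Delta/\epsilon$, that is, $k\le16\Delta L_\beta/\epsilon^2$. The stopping test and the following step share one LMO call.

\emph{Step 3: size and work.}
The list $\mathcal A_0$ grows by one atom at a time, and the others grow by $B$ atoms at a time. Each list with $l<\Lambda$ therefore holds at most $2B$ atoms. The last list holds at most $k\gamma/w_\Lambda\le32L\Delta/\epsilon^2$ atoms. This gives the size bound. Each processed pair lowers the number of stored atoms by one, so at most $k$ pairs are processed in $k$ iterations.
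\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}\label{app:size}

\begin{proof}
Put $B=\lfloor G^2/(9\epsilon^2)\rfloor$, $s=\lfloor\log_9(\Delta/(3G\eta))\rfloor$ and $\xi=\sqrt2\,G\eta/\Delta$. The hypotheses give $B,s\ge1$.

\emph{Step 1: one block.}
Let $\mathcal N$ be a maximal $1$-separated subset of the unit sphere of $\R^{2s}$. Comparing volumes gives $|\mathcal N|\le3^{2s}=9^s$. By maximality, every unit vector has inner product at least $\frac12$ with some element of $\mathcal N$.

Let $v_k$ be the volume of the unit ball of $\R^k$. The points of the unit ball of $\R^{2s}$ within distance $\xi$ of a given subspace of dimension at most $s$ have volume at most $v_s^2\xi^s$. Also $v_s^2\le2^sv_{2s}$, because a product of two unit balls lies in a ball of radius $\sqrt2$. The span of at most $s$ elements of $\mathcal N$ lies in one of at most $9^{s^2}$ such subspaces, and
\[
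9^{s^2}(2\xi)^s=(2\cdot9^s\xi)^s\le\big(2\sqrt2/3\big)^s<1 .
\]
Hence some $b_0$ in the unit ball is at distance more than $\xi$ from all these spans.

\emph{Step 2: a direct sum of blocks.}
Let $T$ be block diagonal with $B$ blocks, each having the elements of $\mathcal N$ as its columns. Let
\[
b=\frac\Delta{G\sqrt B}(b_0,\dots,b_0).
\]
Then $\|Tx\|_2\le\|x\|_1$, the initial gap is at most $G\|b\|_2\le\Delta$, and $n\le9^sB\le\Delta G/(27\eta\epsilon^2)$.

Let $x$ be $(\epsilon,\eta)$-critical, with witnesses $y$ and $v$. If $y\ne b$, then $\|v\|_2=G$, and some block of $v$ has norm at least $G/\sqrt B$. This gives $\|T^*v\|_\infty\ge G/(2\sqrt B)>\epsilon$, a contradiction. So $y=b$ and $\|Tx-b\|_2\le\eta$.

Suppose that $x$ has at most $sB/2$ nonzero entries. Then at least $B/2$ of its blocks have at most $s$ nonzero entries. By Step 1,
\[
\|Tx-b\|_2>\sqrt{B/2}\cdot\frac{\Delta\,\xi}{G\sqrt B}=\eta,
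\]
which is again a contradiction.
\end{proof}

\end{document}
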